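# The Error Floor of Censored Demand Estimation in Retail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amjad and Shah showed that mean demand across stores and weeks can be estimated consistently from censored sales when it is a Lipschitz function of $d$-dimensional latent features. Their theorem assumes Poisson demand and a recorded, nonzero stock. We determine how far it can be extended. Suppose that store-week cells are independent, demand has a bounded exponential moment, and expected lost sales average at most $\beta$ in every store and every week. If the demand law is unknown, or if the stock is unrecorded and may be zero, the minimax mean squared error has a floor of exact order $\beta^{1+1/(d+1)}$, however large the data set. Given $\beta$, a polynomial-time algorithm attains this floor, whereas singular value shrinkage alone cannot. If only the stores have latent structure, the floor grows by a factor of order $\log^{d/(d+1)}(1/\beta)$. For Poisson demand with a recorded stock that is zero on at most a fraction $\beta$ of each row and column, the floor is $\beta^{1+2/\max(d,2)}$.

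**Key words:** censored demand; latent variable models; minimax lower bounds; robust matrix completion.

## 1 INTRODUCTION

### 1.1 Background

A chain wants to know how many snow shovels its customers sought at each store in each week. It has sales figures, and it knows that no store and no week lost much business to empty shelves. It does not know which sales were cut short, because its inventory records are missing. Or it has the records, but no reason to believe that demand is Poisson.

Amjad and Shah [2] pool sales across stores and weeks through a latent variable model. With Poisson demand and known stock, their error tends to zero even if each shelf holds one unit. Both of the difficulties above appear in their paper. Their Walmart data contain no inventory information, and they leave unquantified the error caused by assuming the wrong demand law [2, Sections 7 and 8].

We show that each difficulty creates an error that no estimator can remove, and we find its order.

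### 1.2 Setup and Contributions

There are $N$ stores and $T\ge N$ weeks. Cell $(i,j)$ has demand $Y_{ij}$, stock $C_{ij}$ and sales $X_{ij}=\min(Y_{ij},C_{ij})$. Each sales figure is reported with probability $p$. The goal is to estimate $\Lambda=\mathbb E[Y]$, whose entries are $\lambda_{ij}=h(\theta_i,\rho_j)$. The Lipschitz function $h$ and the features $\theta_i,\rho_j\in[0,1]^d$ are unknown.

Let $M=\mathbb E[X]$. Then $D=\Lambda-M\ge0$ is the matrix of expected lost sales. We say that *lost sales are at most $\beta$* if every row and every column of $D$ has average at most $\beta$. The stock need not be related to the latent features.

For independent cells and demand with a bounded exponential moment, we determine the minimax error up to constants whenever $Np\ge2$ and $\beta\le1/8$. It is the sum of a sampling term, which vanishes as $Np\to\infty$, and the following floor.

| Demand law | Stock | Floor |
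|---|---|---|
| Poisson | recorded, never zero | $0$ |
| Poisson | recorded, zero on at most a fraction $\beta$ of each row and column | $\beta^{1+2/\max(d,2)}$ |
| Poisson | unrecorded, possibly zero; lost sales at most $\beta$ | $\beta^{1+1/(d+1)}$ |
| unknown | recorded or not; lost sales at most $\beta$ | $\beta^{1+1/(d+1)}$ |

The lower bounds come from pairs of demand matrices that produce identically distributed sales. The main difficulty is to prove that no worse pair exists. The two matrices may have unrelated features, so their difference is Lipschitz only in $2d$-dimensional store and week features. We avoid this doubling by averaging over stores with the features of one matrix, and over weeks with the features of the other.

This argument needs structure on both sides, and so does the result. If weeks are unstructured, we construct pairs that are worse by a factor $\log^{d/(d+1)}(1/\beta)$, and we prove that this factor is sharp.

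### 1.3 Notations

For $N\times T$ matrices, let $\langle A,B\rangle=(NT)^{-1}\sum_{ij}A_{ij}B_{ij}$. We use five norms:

- $\|A\|_2=\langle A,A\rangle^{1/2}$;
- $\|A\|_1$ and $\|A\|_\infty$, the average and the maximum of $|A_{ij}|$;
- $\|A\|_{\rm op}$, the largest singular value divided by $\sqrt{NT}$;
- $\|A\|_{\rm m}$, the largest average of $|A_{ij}|$ over a row or a column.

Thus $\mathrm{MSE}(\hat\Lambda)=\mathbb E\|\hat\Lambda-\Lambda\|_2^2$. Writing $\|\cdot\|_F$ for the unnormalized Frobenius norm, we have, for square $P$ and $Q$,

$$\|A\|_1\le\|A\|_{\rm m},\quad \|A\|_{\rm op}\le\|A\|_{\rm m},\quad \|PA\|_2\le\|P\|_F\|A\|_{\rm op},\quad \|AQ\|_2\le\|Q\|_F\|A\|_{\rm op}.\tag{1}$$

The second inequality is Schur's test. A doubly stochastic matrix is an average of permutation matrices, so multiplying by one increases none of the five norms.

The *averaging matrix* of a partition replaces each coordinate by the mean over its group. It is a doubly stochastic orthogonal projection, and its squared Frobenius norm is the number of groups. Groups are *balanced* if their sizes are within a factor 2 of the mean size.

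Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameters $d,L,\lambda^*,K$ of Section 4.1.

### 1.4 Organization

Section 2 discusses earlier work and Section 3 gives the estimators. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Censored demand estimation

The bound in [2] is $O(N^{-1/(d+2)}/\sqrt p)$ and concerns the first row of the table. Hssaine and Sinclair [12] and Chen, Jin and Qin [6] study irreducible losses from censoring in inventory decisions. Our question is how much ambiguity remains after pooling across stores and weeks.

### 2.2 Matrix completion and estimation

The algorithm of [2] is built on Chatterjee's singular value thresholding [4]. Xu [23] sharpened its rate to $(Np)^{-2/(d+2)}$ for Lipschitz graphons with $Np\gtrsim\log N$. Uncensored minimax rates are developed in [7, 9, 10, 15]. Our sampling terms follow by those methods, and we claim no novelty for them.

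Double differences are used in nearest neighbor completion [8, 17], and doubly stochastic relaxations of partitions appear in [19]. Chatterjee [5] characterizes the deterministic missing patterns that allow consistent low-rank completion.

### 2.3 Robust matrix decomposition

Lost sales can be viewed as corruptions. For incoherent matrices of exactly low rank, corruptions that are sparse enough in every row and column can be removed exactly [3, 13]. We borrow the use of Schur's test from that work.

The closest results for bounded matrices without incoherence are those of Agarwal, Negahban and Wainwright [1] and Klopp, Lounici and Tsybakov [14]. Their error bounds contain a term linear in the corrupted fraction, which is optimal in their models. We show that Lipschitz structure, together with row and column control, gives a strictly better exponent, and we identify it. To our knowledge, the nonzero floors above are new.

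For unstructured weeks, our upper bound uses the localization of electrical flows. This was introduced by Schild, Rao and Srivastava [20] and made sharp by Gurel-Gurevich, Nachmias and Sachdeva [11].

## 3 ALGORITHM

Let $\tilde X_{ij}=X_{ij}/p$ on reported cells and $0$ elsewhere. Then

$$\tilde X=\Lambda-D+\Xi,\tag{2}$$

where $\Xi$ has independent centered entries. Below, $L$ is the Lipschitz constant of $h$.

### 3.1 Least squares

Let $\mathcal N$ be a smallest $\epsilon$-net, in $\|\cdot\|_\infty$, of the class of demand matrices, consisting of members of the class. The value of $\epsilon$ is set in Section 5.3. Output a minimizer of $\|\tilde X-A\|_2$ over $A\in\mathcal N$. This estimator uses neither the stock nor $\beta$, but it is not computationally efficient.

### 3.2 A convex algorithm

**Step 1. Smoothing at two resolutions.** For an integer $m\ge1$, solve

$$\begin{aligned}\min_{P,E,S}\quad&\|\tilde X-P\tilde X-E-S\|_{\rm op}\\ \text{subject to}\quad&P\text{ doubly stochastic},\quad \|P\|_F^2\le m^d,\quad \|E\|_\infty\le L/m,\quad \|S\|_{\rm m}\le2\beta,\end{aligned}\tag{3}$$

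and put $\hat A_m=P\tilde X$. This is a semidefinite program of polynomial size. Any feasible point within $1/T$ of the optimal value will do. Use the resolutions

$$m_2=\big\lceil(Np/\log T)^{1/(d+2)}\big\rceil,\qquad m_1=\min\big\{m_2,\lceil\beta^{-1/(d+1)}\rceil\big\},$$

with $m_1=m_2$ if $\beta=0$.

**Step 2. Clipping.** Clip each entry of $\hat A_{m_2}$ to the interval of radius $3L/m_1$ around the corresponding entry of $\hat A_{m_1}$. Output the result.

## 4 MAIN RESULT

### 4.1 Operating assumptions

Fix an integer $d\ge1$ and constants $L,\lambda^*>0$ and $K\ge e^{2\lambda^*}$. Throughout, $N\le T$, $Np\ge2$ and $0\le\beta\le1/8$. Distances between features are in the maximum norm.

Let $\mathcal L$ be the class of matrices $[h(\theta_i,\rho_j)]$, where $h:[0,1]^{2d}\to[0,\lambda^*]$ is $L$-Lipschitz and the features are arbitrary. Let $\mathcal L_1\supset\mathcal L$ be the class of matrices $[h_j(\theta_i)]$, where each $h_j:[0,1]^d\to[0,\lambda^*]$ is $L$-Lipschitz.

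The pairs $(Y_{ij},C_{ij})\in[0,\infty)\times[0,\infty]$ are independent across cells, and $\mathbb Ee^{Y_{ij}}\le K$. Poisson demand satisfies this bound. Stock and demand may be dependent within a cell, and $C_{ij}=\infty$ represents ample stock. Each cell is reported independently of everything else, with known probability $p$.

We define three minimax MSEs over instances with $\Lambda\in\mathcal L$ and $\|D\|_{\rm m}\le\beta$.

- $\mathcal R$: all such instances are allowed, and the estimator sees only reported sales.
- $\mathcal R^{\rm Poi}$: demand is Poisson and independent of the stock, and the estimator sees only reported sales.
- $\mathcal R^{\rm rec}$: the demand law is arbitrary, but the stock is deterministic and is given to the estimator.

Clearly $\mathcal R^{\rm Poi},\mathcal R^{\rm rec}\le\mathcal R$. The sampling term is

$$r=r_0+\frac{\log(Np)}{Np},\qquad r_0=\min\big\{(NTp)^{-1/(d+1)},\,(Tp)^{-2/(d+2)}\big\}.$$

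### 4.2 Statement of main result

**Theorem 4.1.** *Under the assumptions of Section 4.1,*

$$\mathcal R\asymp\mathcal R^{\rm Poi}\asymp\mathcal R^{\rm rec}\asymp\beta^{1+\frac1{d+1}}+r.$$

**Theorem 4.2 (polynomial time).** *If $Np\ge\log T$, then on every instance allowed in $\mathcal R$ the algorithm of Section 3.2 satisfies*

$$\mathrm{MSE}(\hat\Lambda)\lesssim\beta^{1+\frac1{d+1}}+\Big(\frac{\log T}{Np}\Big)^{\frac2{d+2}}.$$

**Theorem 4.3 (unstructured weeks).** *If $\mathcal L$ is replaced by $\mathcal L_1$, all three minimax errors are of order*

$$\beta^{1+\frac1{d+1}}\big(\log(1/\beta)\big)^{\frac d{d+1}}+(Np)^{-\frac2{d+2}},$$

*where the first term is zero if $\beta=0$.*

**Theorem 4.4 (recorded empty shelves).** *Let demand be Poisson with $\Lambda\in\mathcal L$, with no bound on lost sales. Let the stock be a known matrix with entries in $\{0,1,\dots,\infty\}$, whose zeros occupy at most a fraction $\beta$ of each row and column. In the worst case over such stock matrices, the minimax MSE is of order*

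$$\beta^{1+\frac2{\max(d,2)}}+r.$$

*For every stock matrix without zeros, it is of order $r$.*

**Proposition 4.5 (spectral estimators).** *Let $p=1$ and $\beta>0$. Suppose that an estimator $\Phi$ uses only sales and satisfies $\Phi(OX)=O\Phi(X)$ for every orthogonal $O$ with $O\mathbf 1=\mathbf 1$. There is an integer $k=k(\beta,d)$ such that, whenever $k$ divides $N$ and $T$, the worst-case MSE of $\Phi$ over the instances allowed in $\mathcal R$ is $\gtrsim\beta$ if $d\ge2$, and $\gtrsim\beta^{4/3}$ if $d=1$.*

### 4.3 Implications

The consistency theorem of [2] does not extend to unknown demand laws, or to unrecorded stock that may be zero. The two extensions have the same cost, and making both costs no more than making one.

An estimator that recovers $M$ perfectly and reports it as demand has error $\|D\|_2^2$, which can be of order $\beta$. Latent structure improves this by the factor $\beta^{1/(d+1)}$ and no further. For $d\ge2$, Proposition 4.5 shows that thresholding or shrinking singular values gains none of this in the worst case. The proposition does not cover methods that also operate on individual entries.

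With Poisson demand, the estimator in Theorem 4.4 uses the stock only through the positions of its zeros. For the order of the error, it is therefore enough to record which shelves started the week empty.

## 5 PROVING THE RESULT

### 5.1 Preliminaries

Put $\lambda_0=\min(1,\lambda^*)/2$ and $a=\min(L/2,\lambda_0/20)$.

#### 5.1.1 Block matrices and nets

**Lemma 5.1.** *A matrix with at most $k$ distinct rows and all entries within $ak^{-1/d}$ of $\lambda_0$ belongs to $\mathcal L_1$. If it also has at most $k$ distinct columns, it belongs to $\mathcal L$.*

*Proof.* The cube $[0,1]^d$ contains $k$ grid points at mutual distance at least $k^{-1/d}$. Assign them as features to the distinct rows, and in the second case also to the distinct columns. The entries are then $L$-Lipschitz in the features. Extend to the whole cube by McShane's theorem and truncate to $[0,\lambda^*]$. ∎

**Lemma 5.2.** *For $0<\epsilon\le1$, the net of Section 3.1 satisfies*

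$$\log|\mathcal N|\lesssim\min\{\epsilon^{-2d},N\epsilon^{-d}\}+T\log(2/\epsilon)\quad\text{for }\mathcal L,\qquad \log|\mathcal N|\lesssim T\epsilon^{-d}\quad\text{for }\mathcal L_1.$$

*Proof.* Rounding all features to a grid of mesh of order $\epsilon$ costs entropy $O(T\log(2/\epsilon))$. Bounded $L$-Lipschitz functions on $[0,1]^n$ have entropy $O(\epsilon^{-n})$ in the supremum norm [16]. For $\mathcal L$, apply this either to $h$ or to each of the $N$ functions $h(\theta_i,\cdot)$. For $\mathcal L_1$, apply it to each $h_j$. Finally, any $\epsilon/2$-cover gives an $\epsilon$-net inside the class of no greater size. ∎

#### 5.1.2 Noise

Since $0\le X_{ij}\le Y_{ij}$ and $\mathbb EY_{ij}^q\le Kq!$, we have

$$\mathbb E|\Xi_{ij}|^q\le2^qKq!\,p^{1-q}\qquad(q\ge2).\tag{4}$$

**Lemma 5.3.** *Let $\Xi$ have independent centered entries satisfying (4).*

*(a) For any finite set $\mathcal W$ of matrices with $\|W\|_\infty\le\lambda^*$,*

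$$\mathbb E\max_{W\in\mathcal W}\Big(\langle\Xi,W\rangle-\tfrac18\|W\|_2^2\Big)\le\frac{64K\log|\mathcal W|}{NTp}.$$

*(b) If $Np\ge\log T$, then $\mathbb E\|\Xi\|_{\rm op}^2\lesssim\log T/(Np)$.*

*Proof.* (a) Expanding the exponential gives $\mathbb Ee^{u\Xi_{ij}}\le e^{8Ku^2/p}$ for $|u|\le p/4$. With $t=p/(64K)$, it follows that

$$\mathbb E\exp\big\{tNT\big(\langle\Xi,W\rangle-\|W\|_2^2/8\big)\big\}\le1.$$

Sum over $\mathcal W$ and use Jensen's inequality.

(b) We use the matrix Bernstein inequality [21, Theorem 6.2]. It concerns independent centered symmetric $n\times n$ matrices with $\mathbb EV_l^q\preceq\frac{q!}2b^{q-2}A_l^2$ for all $q\ge2$. With $\sigma^2=\lambda_{\max}(\sum_lA_l^2)$, it states that

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_lV_l\Big)\ge t\Big)\le n\exp\Big(-\frac{t^2}{2\sigma^2+2bt}\Big).$$

Apply it to $V_{ij}=\Xi_{ij}(e_ie_{N+j}^\top+e_{N+j}e_i^\top)$, with $b=2/p$ and $\sigma^2\le8KT/p$. Integrating the tail gives

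$$\mathbb E\|\Xi\|_{\rm op}^2\lesssim\frac{\log T}{Np}+\frac{\log^2T}{NTp^2}.$$

The first term dominates. ∎

#### 5.1.3 Hiding demand behind stock-outs

**Lemma 5.4.** *Let $\Lambda\ge\Lambda'$ entrywise be two matrices in $\mathcal L$, or two in $\mathcal L_1$, with entries in $[\lambda_0,\lambda_0+a]$. If $\|\Lambda-\Lambda'\|_{\rm m}\le\beta$, then for that class both $\mathcal R^{\rm Poi}$ and $\mathcal R^{\rm rec}$ are at least $\|\Lambda-\Lambda'\|_2^2/4$.*

*Proof.* In each model we build two instances, with mean demands $\Lambda$ and $\Lambda'$, whose observations have the same law. The bound then follows from the triangle inequality. Mean sales will equal $\Lambda'$ in both instances, so lost sales are at most $\beta$. We describe one cell, with means $\lambda\ge\lambda'$.

*Poisson demand.* In one instance, demand is $\mathrm{Poi}(\lambda')$ and stock is ample. In the other, demand is $\mathrm{Poi}(\lambda)$ and the stock is independent, with

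$$\mathbb P(C\ge t)=\frac{\mathbb P(\mathrm{Poi}(\lambda')\ge t)}{\mathbb P(\mathrm{Poi}(\lambda)\ge t)},\qquad t=0,1,2,\dots$$

For $Y\sim\mathrm{Poi}(\lambda)$, this ratio is the conditional mean of the nonincreasing function $e^{\lambda-\lambda'}(\lambda'/\lambda)^Y$ given $Y\ge t$. It is therefore nonincreasing in $t$, and it equals 1 at $t=0$. So it defines a law on $\{0,1,\dots,\infty\}$. Sales are $\mathrm{Poi}(\lambda')$ in both instances.

*Recorded stock.* Let $C=2$ and $\delta=\lambda-\lambda'$. Let $Y'$ equal 2 with probability $\delta$, equal 1 with probability $\lambda'-2\delta$, and equal 0 otherwise. Obtain $Y$ from $Y'$ by replacing the value 2 with 3. The means of $Y'$ and $Y$ are $\lambda'$ and $\lambda$, and the sales agree. Also $\mathbb Ee^{Y'}\le\mathbb Ee^Y\le1+3\lambda_0\le K$. ∎

#### 5.1.4 The sampling lower bounds

**Lemma 5.5.** *For uncensored Poisson demand, the minimax MSE is $\gtrsim r$ over $\mathcal L$, and $\gtrsim(Np)^{-2/(d+2)}$ over $\mathcal L_1$.*

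*Proof.* Two Poisson laws with means in $[\lambda_0,\lambda_0+s]$ have Kullback–Leibler divergence at most $s^2/\lambda_0$.

Split the rows into $k_1$ and the columns into $k_2$ balanced groups. Give each block the value $\lambda_0$ or $\lambda_0+a\epsilon$, independently and uniformly. Suppose that

$$NTp\,\epsilon^2\le4k_1k_2.\tag{5}$$

Flipping one block changes the law of the data by divergence at most $16a^2/\lambda_0\le1/2$. By Pinsker's inequality, any test of that block's value errs with probability at least $1/4$. Hence the MSE is at least $a^2\epsilon^2/16$. This is Assouad's argument [22].

Each of the following choices satisfies (5), $k_1\le N$ and $k_2\le T$, and stays in the stated class by Lemma 5.1.

- For $\mathcal L_1$: $\epsilon=(Np)^{-1/(d+2)}$, $k_1=\lfloor\epsilon^{-d}\rfloor$ and $k_2=T$.
- For $\mathcal L$: $\epsilon^2=r_0$, $k_2=\lfloor\epsilon^{-d}\rfloor$ and $k_1=\min(k_2,N)$.
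- For $\mathcal L$: $\epsilon^2=1/(4Np)$, $k_1=1$ and $k_2=T$. Here there are at most two distinct columns.

The last choice gives the term $\log(Np)/(Np)$ when $Np<256$.

For $Np\ge256$, let $k\ge4$ be the largest power of 2 not exceeding $(Np)^{1/4}$. Put $s=a\sqrt{\log k/(Np)}\le a/k$. Split the rows into $k$ balanced groups. A Hadamard matrix provides $k$ column patterns with values in $\{\lambda_0,\lambda_0+s\}$, constant on groups, any two of which differ in at least $N/4$ rows.

Choose each column's pattern independently and uniformly. The resulting matrix lies in $\mathcal L$. The divergence between two patterns is at most $Nps^2/\lambda_0\le\frac14\log k$. By Fano's inequality [22], each pattern is misidentified with probability at least $1-\frac14-\frac{\log2}{\log k}\ge\frac14$. The MSE is therefore $\gtrsim s^2\asymp\log(Np)/(Np)$. ∎

### 5.2 Key Enabler

We show that the difference of two demand matrices correlates only weakly with any admissible matrix of lost sales.

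#### 5.2.1 Structured weeks

**Lemma 5.6.** *Let $W=A-A'$ with $A,A'\in\mathcal L$. Let $P$ and $Q$ average over partitions of the stores and the weeks. Let $x_i$ be the diameter of the group of store $i$ in the features of $A$. Let $y_j$ be the diameter of the group of week $j$ in the features of $A'$. Then $W^\circ=(I-P)W(I-Q)$ satisfies*

$$|W^\circ_{ij}|\le2L(x_i+y_j),$$

*and for every matrix $V$,*

$$|\langle V,W\rangle|\le|\langle V,W^\circ\rangle|+\big(\|PV\|_2^2+\|VQ\|_2^2\big)^{1/2}\|W\|_2.$$

*Proof.* Row $i$ of $(I-P)A$ is bounded by $Lx_i$, and right multiplication by $I-Q$ at most doubles this bound. Column $j$ of $A'(I-Q)$ is bounded by $Ly_j$, and left multiplication by $I-P$ at most doubles this bound. This proves the first claim.

For the second, note that $\langle V,W-W^\circ\rangle=\langle PV+(I-P)VQ,\,W\rangle$. The matrices $PV$ and $(I-P)VQ$ are orthogonal, and $\|(I-P)VQ\|_2\le\|VQ\|_2$. Apply Cauchy–Schwarz. ∎

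Divide $[0,1]^d$ into $m^d$ cubes of side $1/m$. Group stores by the cubes containing their features in $A$, and weeks by the cubes containing their features in $A'$. If $\|D\|_{\rm m}\le\beta$, Lemma 5.6 and (1) give

$$|\langle D,W\rangle|\le\frac{4L\beta}m+\sqrt{2m^d}\,\beta\,\|W\|_2.\tag{6}$$

#### 5.2.2 Unstructured weeks

The next lemma and its heat-flow proof are due to [11]. We include the case that we need.

**Lemma 5.7.** *Let $B$ be the $N\times n$ signed incidence matrix of a loopless multigraph with $N$ edges and $n$ vertices. Let $\Pi$ be the orthogonal projection onto the range of $B$. Then $\sum_{e,f}|\Pi_{ef}|\le2N\log n$.*

*Proof.* It suffices to treat each connected component separately. Let $\Delta$ be the diagonal matrix of degrees. Put $H_t=e^{-t\Delta^{-1}B^\top B}\Delta^{-1}$ and $u_t^v=H_te_v$. The matrix $H_t$ is symmetric, and $H_{2t}=H_t\Delta H_t$. By the singular value decomposition of $B\Delta^{-1/2}$,

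$$\Pi=\int_0^\infty BH_tB^\top dt=2\sum_v\deg(v)\int_0^\infty(Bu_t^v)(Bu_t^v)^\top dt.\tag{7}$$

Fix $v$. For $t>0$, the vector $u=u_t^v$ is positive and $\sum_x\deg(x)u(x)=1$. Define

$$\mathcal E(t)=\sum_x\deg(x)u(x)\log u(x).$$

Then $\mathcal E'(t)=-(Bu)^\top(B\log u)$, $\mathcal E(0)=-\log\deg(v)$ and $\mathcal E(\infty)=-\log(2N)$.

For positive $x,y$ we have $(x-y)^2\le\frac{x+y}2(x-y)(\log x-\log y)$. Cauchy–Schwarz therefore gives $\big(\sum_e|(Bu)_e|\big)^2\le-\mathcal E'(t)/2$. Substituting in (7),

$$\sum_{e,f}|\Pi_{ef}|\le\sum_v\deg(v)\log\frac{2N}{\deg(v)}\le2N\log n.\qquad∎$$

**Lemma 5.8.** *If $W=A-A'$ with $A,A'\in\mathcal L_1$, and $\|D\|_{\rm m}\le\beta$, then for every integer $m\ge1$,*

$$|\langle D,W\rangle|\le\frac{2L\beta}m\big(1+2\log(2m^d)\big)+\sqrt{2m^d}\,\beta\,\|W\|_2.\tag{8}$$

*Proof.* Form a bipartite multigraph with one copy of the $m^d$ cubes on each side. Store $i$ is an edge from the cube containing its feature in $A$ to the cube containing its feature in $A'$.

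Let $P$ and $P'$ average over the two resulting partitions of the stores. Every column of $PA-P'A'$ lies in the range of the incidence matrix. The remainder $E=W-(PA-P'A')$ has $\|E\|_\infty\le2L/m$. Hence

$$\langle D,W\rangle=\langle\Pi D,W\rangle+\langle D,(I-\Pi)E\rangle.$$

For the first term, (1) gives $\|\Pi D\|_2\le\sqrt{2m^d}\,\beta$. For the second, row $i$ of $(I-\Pi)E$ is bounded by $(2L/m)(1+\sum_{i'}|\Pi_{ii'}|)$, while row $i$ of $|D|$ has average at most $\beta$. Average over $i$ and apply Lemma 5.7. ∎

### 5.3 Proofs of the main results

#### Proof of Theorem 4.1

*Upper bound.* Use least squares with $\epsilon=\sqrt{r/2}\le1$. By Lemma 5.2, $\log|\mathcal N|\lesssim NTp\,r$.

Choose $A_0\in\mathcal N$ within $\epsilon$ of $\Lambda$, and put $W=\hat\Lambda-A_0$. Optimality and (2) give

$$\|W\|_2^2\le2\langle\tilde X-A_0,W\rangle\le2\epsilon\|W\|_2+2|\langle D,W\rangle|+2\langle\Xi,W\rangle.$$

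Apply (6), and use $2xy\le x^2/4+4y^2$ twice:

$$\tfrac14\|W\|_2^2\le4\epsilon^2+\frac{8L\beta}m+8m^d\beta^2+2\Big(\langle\Xi,W\rangle-\tfrac18\|W\|_2^2\Big).$$

Lemma 5.3(a), with $\mathcal W=\mathcal N-A_0$, now yields

$$\mathrm{MSE}(\hat\Lambda)\lesssim\epsilon^2+\frac{\log|\mathcal N|}{NTp}+\frac\beta m+m^d\beta^2.\tag{9}$$

For $\beta>0$, take $m=\lceil\beta^{-1/(d+1)}\rceil$. For $\beta=0$, the last two terms vanish.

*Lower bound.* Uncensored Poisson demand is allowed in both restricted models, so Lemma 5.5 gives the term $r$.

For $\beta>0$, let $k=\lceil\beta^{-d/(d+1)}\rceil$ and $s=ak^{-1/d}$. If $k>N$, the floor is $\lesssim1/N\lesssim r$, and we are done.

Otherwise, split the rows and the columns into $k$ balanced groups. Let $\Lambda'\equiv\lambda_0$, and obtain $\Lambda$ by adding $s$ on the diagonal blocks. Both matrices lie in $\mathcal L$ by Lemma 5.1, and

$$\|\Lambda-\Lambda'\|_{\rm m}\le\frac{2s}k\le\beta,\qquad\|\Lambda-\Lambda'\|_2^2\ge\frac{s^2}{2k}\asymp\beta^{1+1/(d+1)}.$$

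Apply Lemma 5.4. ∎

#### Proof of Theorem 4.2

Let $\eta=\|\Xi\|_{\rm op}+1/T$. We first show that $\hat A_m-\Lambda=E_m+S_m+Z_m$, where

$$\|E_m\|_\infty\le\frac{3L}m,\quad\|S_m\|_1\le5\beta,\quad\|S_m\|_2\le5\beta m^{d/2},\quad\|Z_m\|_2\le4\eta m^{d/2}.\tag{10}$$

Let $P_0$ and $Q_0$ average over cubes of side $1/m$ in the true store and week features. The triple $\big(P_0,\,(I-P_0)\Lambda,\,-(I-P_0)D\big)$ is feasible for (3), with objective at most $\|\Xi\|_{\rm op}$. So the computed solution satisfies $(I-P)\tilde X=E+S+Z$ with $\|Z\|_{\rm op}\le\eta$. By (2),

$$R:=(I-P)\Lambda=E+S'+Z',$$

where $S'=S+(I-P)D$ and $Z'=Z-(I-P)\Xi$. Thus $\|S'\|_{\rm m}\le4\beta$ and $\|Z'\|_{\rm op}\le3\eta$.

Whichever $P$ was computed, the columns of $R$ remain Lipschitz in the true week features:

$$\|R(I-Q_0)\|_\infty\le2\|\Lambda(I-Q_0)\|_\infty\le2L/m.$$

Since $\hat A_m-\Lambda=-R-PD+P\Xi$, we may take

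$$E_m=-R(I-Q_0)-EQ_0,\qquad S_m=-S'Q_0-PD,\qquad Z_m=-Z'Q_0+P\Xi.$$

Now (10) follows from (1), because $\|P\|_F,\|Q_0\|_F\le m^{d/2}$.

Next consider Step 2, with radius $\delta=3L/m_1$. Clipping is 1-Lipschitz both in the clipped value and in the center of the interval. Replace the value $\hat A_{m_2}$ by $\Lambda+S_{m_2}$, and the center $\hat A_{m_1}$ by $\Lambda+E_{m_1}$. This changes the output entrywise by at most $|E_{m_2}+Z_{m_2}|+|S_{m_1}+Z_{m_1}|$.

After the replacement, each interval contains the true entry. The error is then entrywise at most $\min(|S_{m_2}|,2\delta)$, so its mean square is at most $2\delta\|S_{m_2}\|_1$. Altogether,

$$\|\hat\Lambda-\Lambda\|_2^2\lesssim\frac\beta{m_1}+m_1^d\beta^2+m_2^{-2}+m_2^d\eta^2.$$

We have $m_1^d\beta^2\lesssim\beta^{1+1/(d+1)}$ and $\beta/m_1\le\beta^{1+1/(d+1)}+\beta^2+m_2^{-2}$. Take expectations and use Lemma 5.3(b). ∎

#### Proof of Theorem 4.3

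For $\beta>0$, put $m=\big\lceil(\beta^{-1}\log(1/\beta))^{1/(d+1)}\big\rceil$.

*Upper bound.* Repeat the derivation of (9) with $\epsilon=(Np)^{-1/(d+2)}$, using (8) in place of (6). This gives

$$\mathrm{MSE}(\hat\Lambda)\lesssim(Np)^{-2/(d+2)}+\frac{\beta\log(2m^d)}m+m^d\beta^2,$$

which has the stated order.

*Lower bound.* Lemma 5.5 gives the sampling term. The risks are nondecreasing in $\beta$, so for the floor we may assume that $\beta>0$ is below a small constant. We place $n=m^d$ types of store on a grid in two unrelated ways.

*Step 1: two placements with few short mixed cycles.* Let $\theta,\theta'$ be independent uniform bijections from $\{1,\dots,n\}$ to $\{1/m,\dots,1\}^d$. Join two types by a red edge if they are at distance $1/m$ under $\theta$, and by a blue edge if they are at distance $1/m$ under $\theta'$. Each color has degrees at most $\kappa=3^d$.

Call a cycle *mixed* if it uses both colors. A red and a blue edge on the same pair count as a mixed cycle of length 2.

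Write $(n)_t=n(n-1)\cdots(n-t+1)$. Fix a sequence of $t\le n/2$ distinct types, and color its cyclic steps with $t_1\ge1$ red and $t-t_1\ge1$ blue. The red steps form a forest with $t-t_1$ components. They are therefore all red edges with probability at most $n^{t-t_1}\kappa^{t_1}/(n)_t$. The analogous bound holds independently for blue. So the expected number of colored sequences forming a mixed cycle of length $t$ is at most

$$(n)_t\,2^t\,\frac{n^t\kappa^t}{(n)_t^2}\le(4\kappa)^t.$$

Let $\ell=\lfloor\log(n/4)/\log(4\kappa)\rfloor$. Every type on a mixed cycle starts such a sequence. Hence the expected number of types on mixed cycles of length at most $\ell$ is at most $2(4\kappa)^\ell\le n/2$.

Fix placements for which the set $V$ of types on no such cycle has $|V|\ge n/2$. For small $\beta$, we have $\ell\asymp\log(1/\beta)$ and $\ell\le\log m\le\log(1/\beta)$.

*Step 2: functions that disagree at one type.* For $v\in V$, split $v$ into a red copy carrying its red edges and a blue copy carrying its blue edges. A shortest path between the copies would give a mixed cycle through $v$, so their distance exceeds $\ell$.

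Let $w$ be the graph distance from the blue copy, truncated at $\ell$. Define $u_v$ from $w$ by reading $v$ as its red copy, and $u'_v$ by reading $v$ as its blue copy. Then

$$u_v-u'_v=\ell\,\mathbf 1_{\{v\}}.$$

The function $u_v$ changes by at most 1 along each red edge. The red graph distance between $x$ and $y$ is $m\|\theta(x)-\theta(y)\|_\infty$. So $u_v/m$ is 1-Lipschitz in $\theta$. Likewise, $u'_v/m$ is 1-Lipschitz in $\theta'$.

*Step 3: the demand matrices.* Suppose that $n\le N$. Split the stores into $n$ balanced groups, and the weeks into balanced groups indexed by $V$. On block $(x,v)$, set

$$\Lambda=\lambda_0+\frac am u_v(x),\qquad\Lambda'=\lambda_0+\frac am u'_v(x).$$

By Lipschitz extension and truncation, both matrices lie in $\mathcal L_1$. Their entries lie in $[\lambda_0,\lambda_0+a]$. Their difference equals $s=a\ell/m$ on the blocks $(v,v)$ and is zero elsewhere. Hence

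$$\|\Lambda-\Lambda'\|_{\rm m}\le\frac{4s}n=\frac{4a\ell}{m^{d+1}}\le\beta,\qquad\|\Lambda-\Lambda'\|_2^2\ge\frac{s^2}{2n}\asymp\beta^{1+\frac1{d+1}}\big(\log(1/\beta)\big)^{\frac d{d+1}}.$$

Apply Lemma 5.4. If $n>N$, then $s^2/n\le1/N$, and the sampling term already dominates. ∎

#### Proof of Theorem 4.4

Let $\mathcal Z$ be the set of cells with zero stock, and put $\gamma=2/\max(d,2)$. For a set of cells, a subscript denotes restriction to that set, with zeros elsewhere.

*A deterministic inequality.* We claim that, for $W=A-A'$ with $A,A'\in\mathcal L$,

$$\|W\|_2^2\lesssim\|W_{\mathcal Z^c}\|_2^2+\beta^{1+\gamma}.\tag{11}$$

If $\beta N<1$, then $\mathcal Z$ is empty and there is nothing to prove. Otherwise, let $g=\lceil8\beta N\rceil\le\min(N,9\beta N)$.

There is a surjection $\psi:[0,1]\to[0,1]^d$ with $\|\psi(t)-\psi(t')\|_\infty^d\lesssim|t-t'|$ [18]. Choose a preimage of each store feature of $A$, sort the stores by preimage, and cut the list into consecutive groups of sizes in $[g,2g)$.

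The $d$-th powers of the group diameters sum to $O(1)$. In the notation of Lemma 5.6, this gives $N^{-1}\sum_ix_i^d\lesssim\beta$. Therefore $N^{-1}\sum_ix_i^2\lesssim\beta^\gamma$, by Jensen's inequality if $d\ge2$, and because $x_i\le1$ if $d=1$.

Group the weeks in the same way, using the features of $A'$ and $T$ in place of $N$. Then

$$\|W^\circ_{\mathcal Z}\|_2^2\le8L^2\beta\Big(\frac1N\sum_ix_i^2+\frac1T\sum_jy_j^2\Big)\lesssim\beta^{1+\gamma}.$$

Put $V=W_{\mathcal Z}$. In each column, $V$ is supported on at most one eighth of each store group. Cauchy–Schwarz gives $\|PV\|_2^2\le\|V\|_2^2/8$, and likewise $\|VQ\|_2^2\le\|V\|_2^2/8$. By Lemma 5.6,

$$\|V\|_2^2=\langle V,W\rangle\le\|V\|_2\big(\|W^\circ_{\mathcal Z}\|_2+\tfrac12\|W\|_2\big).$$

Combining this with $\|W\|_2\le\|V\|_2+\|W_{\mathcal Z^c}\|_2$ proves (11).

*Upper bound.* Let $U_{ij}=\mathbf 1\{X_{ij}\ge1\}/p$ on reported cells and $0$ elsewhere. Its mean is $\phi(\Lambda)$, where $\phi(A)_{ij}=1-e^{-A_{ij}}$ off $\mathcal Z$ and $\phi(A)_{ij}=0$ on $\mathcal Z$. Its centered entries satisfy (4).

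Let $\hat\Lambda$ minimize $\|U-\phi(A)\|_2$ over the net used for Theorem 4.1. The map $\phi$ is an entrywise contraction on $\mathcal L$. So the argument for (9), with $D=0$, gives $\mathbb E\|\phi(\hat\Lambda)-\phi(\Lambda)\|_2^2\lesssim r$. Off $\mathcal Z$, we have $|\hat\Lambda-\Lambda|\le e^{\lambda^*}|\phi(\hat\Lambda)-\phi(\Lambda)|$ entrywise. Now apply (11).

*Lower bound.* For any fixed stock, sales are a function of demand, so Lemma 5.5 gives the term $r$. For $\beta>0$, let $k=\lceil2/\beta\rceil$. If $k>N$, then $\beta\lesssim1/N\lesssim r$.

Otherwise, split the rows and the columns into $k$ balanced groups, and let $\mathcal Z$ consist of the diagonal blocks. Changes to demand inside $\mathcal Z$ are invisible. Start from the constant matrix $\lambda_0$. If $d\ge2$, raise every diagonal block by $ak^{-1/d}$. If $d=1$, raise one diagonal block by $a/2$.

By Lemma 5.1, the new matrix lies in $\mathcal L$. Its squared distance from the constant matrix is of order $\beta^{1+2/d}$ in the first case and $\beta^2$ in the second. ∎

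#### Proof of Proposition 4.5

If $d\ge2$, let $k$ be the least power of 4 with $k\ge1/\beta$, and let $s=a$. If $d=1$, let $k$ be the least power of 4 with $k\ge\beta^{-2/3}$, and let $s=a/\sqrt k$. In both cases, $s/k\le\beta$ and $s/\sqrt k\le ak^{-1/d}$. Split the rows and the columns into $k$ equal groups.

In the first instance, demand is deterministic and equal to $\lambda_0$. Stock is $\lambda_0-s$ on the diagonal blocks and ample elsewhere. Let $X$ be the resulting sales matrix, and let $J$ denote an all-ones matrix.

The $4\times4$ matrix $\frac12J-I$ is orthogonal, fixes $\mathbf 1$, and has entries $\pm\frac12$. Its tensor power $O_k$ of order $k$ is orthogonal, fixes $\mathbf 1$, and has entries $\pm k^{-1/2}$. Put $O=O_k\otimes I_{N/k}$. Then $OX$ is a $k\times k$ block matrix with entries $\lambda_0\pm s/\sqrt k$, so it lies in $\mathcal L$.

In the second instance, demand is deterministic and equal to $OX$, and stock is ample. The errors of $\Phi$ in the two instances are

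$$\|\Phi(X)-\lambda_0J\|_2\qquad\text{and}\qquad\|\Phi(OX)-OX\|_2=\|\Phi(X)-X\|_2.$$

They sum to at least $\|X-\lambda_0J\|_2=s/\sqrt k$. One of the two MSEs is therefore at least $s^2/(4k)$, which has the stated order. ∎

## 6 DISCUSSION

Latent structure partly substitutes for a known demand law and an inventory record. When lost sales are at most $\beta$ in every store and week, it lowers the worst-case squared error from order $\beta$ to order $\beta^{1+1/(d+1)}$, and no estimator does better. Structure across stores alone gives all of this gain except a logarithmic factor.

Several questions remain. Our constants are not optimized, and independence across cells excludes stock that carries over between weeks. The convex algorithm needs an upper bound on $\beta$, and its sampling term is larger than the minimax term $r$. The estimators for Theorems 4.3 and 4.4 are not computationally efficient.
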